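# Exact recovery by regularized neural networks of every width: a staircase law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a minimum-norm two-layer ReLU network of width $m$ needs in order to recover a planted network exactly. For $k$ orthonormal planted neurons with balanced output signs and Gaussian inputs in $\mathbb R^d$, the answer is, up to logarithmic factors,
$$kd\cdot\max_{R\ge1}\ \min\Big\{(m/k)^{\frac{2^R-1}{2^{R+1}-1}},\ k^{\frac1{2R}}\Big\}.$$
Surplus width therefore costs samples even under weight decay. The cost alternates between plateaus and power laws with exponents $1/3,\,3/7,\,7/15,\dots$. We treat width as a cardinality constraint on a convex program. The lower bound constructs cheaper interpolators by $R$ rounds of neuron splitting. The upper bound uses dual certificates that ignore the few samples a competitor of limited width can manipulate.

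## 1 Introduction

Neural networks are usually trained with more neurons than the target requires, and weight decay is expected to make the surplus harmless. Exact recovery is a clean test of this expectation. If the labels come from a small network, when does every minimum-norm interpolator compute that same network?

Wang, Hua, Candès and Pilanci (2022) asked this question for students with an arbitrary number of neurons. They found phase transitions for a single planted neuron, and gave a deterministic sufficient condition for $k$ neurons. Akiyama and Suzuki (2021) proved that polynomially many samples suffice for orthogonal teachers with positive output weights. Both works certify that the teacher is optimal against networks of all widths at once. They leave open how many samples are needed at a given width, and whether that number depends on the width at all.

Our starting point is the work of Kim, Mishkin and Pilanci (2025) on connectivity. They read the directions of optimal neurons from a dual optimum, and obtain phase transitions by viewing width as a cardinality constraint on the convex problem. We apply this viewpoint to sample complexity. Table 1 shows the outcome.

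| Student width $m$ | Samples needed for exact recovery |
|---|---|
| $m\ge k^{5/2}$ | $k^{3/2}d$ |
| $k^{7/4}\le m\le k^{5/2}$ | $kd\,(m/k)^{1/3}$ |
| $k^{19/12}\le m\le k^{7/4}$ | $k^{5/4}d$ |
| $k^{25/18}\le m\le k^{19/12}$ | $kd\,(m/k)^{3/7}$ |
| $k^{19/14}\le m\le k^{25/18}$ | $k^{7/6}d$ |
| $\vdots$ | $\vdots$ |
| $m=k$ | $kd$ |

**Table 1: The staircase of recovery**, up to logarithmic factors. Only the first row is a statement about the convex problem. Our main subject is the range below it.

We establish the following.

- **The staircase of recovery:** We prove matching upper and lower bounds at every width $m\ge k$.
- **Cheaper interpolators:** Each step of the staircase corresponds to a number of rounds of splitting. An additional round saves neurons and costs norm.
- **Certificates at finite width:** We prove that the teacher is globally optimal at width $m$ in a range where it is not optimal for the convex problem.

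Sections 1.1 and 1.2 cover earlier work and notation, and Section 2 gives the convex formulation. Section 3 states the results and explains both bounds. Section 4 gives two extensions, and Section 5 concludes. The main proofs are in the appendix.

### 1.1 Related Work

**Convex formulations.** Weight decay on a two-layer ReLU network is an $\ell_1$ penalty over neurons (Bach, 2017). Pilanci and Ergen (2020) gave a finite convex program for it. Mishkin and Pilanci (2023) and Kim et al. (2025) describe the solution set above a critical width $m^*$. We also need widths below $m^*$.

**Recovery of planted networks.** For ReLU neurons without normalization, the Gaussian guarantees of Wang et al. (2022) are asymptotic in the sample size. Akiyama and Suzuki (2021) give an unspecified polynomial bound. Zhou and Ge (2024) and Del Grande, Brune and Carioni (2026) also study dual certificates, in the tradition of super-resolution (Candès and Fernandez-Granda, 2014). Zhong et al. (2017) analyze an algorithm at $m=k$. None of these results determines the dependence on $m$.

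**Tools from earlier work.** Neuron splitting appears in Fukumizu and Amari (2000) and Safran, Yehudai and Shamir (2021). We decompose a student into linearized terms and nonnegative remainders following Zhou, Ge and Jin (2021). We use Maurey's sampling argument (Pisier, 1981), and work with quantiles in the spirit of Mendelson (2015). The rank argument in Lemma A.1 is of the kind used by Karhadkar et al. (2023).

### 1.2 Problem Setting and Notations

The inputs $x^1,\dots,x^n$ are independent $N(0,I_d)$ vectors and form the rows of $X$. The teacher has $k$ orthonormal neurons. After a rotation it is
$$f^*(x)=\sum_{j=1}^k a_j(x_j)_+,\qquad a_j\ne0,\qquad s_j=\operatorname{sign}a_j .$$
It is *balanced* if each sign occurs at least $k/4$ times. With $y_i=f^*(x^i)$ and $m\ge k$, we study the limit of vanishing weight decay:
$$\min_{(w_l,\alpha_l)_{l=1}^m}\ \frac12\sum_{l=1}^m\big(\|w_l\|^2+\alpha_l^2\big)\quad\text{subject to}\quad\sum_{l=1}^m(Xw_l)_+\alpha_l=y.\tag{1}$$
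*Recovery holds* if every minimizer computes $f^*$ on all of $\mathbb R^d$.

We write $P,E$ for the Gaussian measure and $P_n,E_n$ for the empirical one. Inner products and norms of functions are taken under $P$.

Throughout, $L=\log d$, $L^2\le k\le d$, and $d$ exceeds an absolute constant. We set $\varepsilon=L^{-c}$ for a sufficiently large absolute constant $c$. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $A\le L^CB$, where $C$ is absolute and **does not depend on $c$**. The oversampling ratio is $\Lambda=n/(kd)$.

## 2 Convex Reformulations

After rescaling each neuron, (1) becomes
$$\min\ \sum_l|b_l|\quad\text{subject to}\quad\sum_l b_l(Xu_l)_+=y,\quad\|u_l\|=1,\quad\text{at most $m$ terms}.\tag{2}$$
We call $\sum_l|b_l|$ the *cost*. Without the cardinality constraint, (2) is a convex problem over measures. Its dual maximizes $\nu^Ty$ subject to $|\nu^T(Xu)_+|\le\|u\|$ for all $u$. The teacher solves the convex problem exactly when some feasible $\nu$ has $\nu^T(Xe_j)_+=s_j$ for all $j$.

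**Proposition 1.** *Every network computing $f^*$ has cost at least $\|a\|_1$. Hence recovery holds if and only if every width-$m$ interpolator of cost at most $\|a\|_1$ computes $f^*$. In particular, adding samples or reducing $m$ preserves recovery.*

This follows by comparing gradient jumps across the hyperplane $x_j=0$, which gives $\sum_{l:\,u_l=\pm e_j}b_l=a_j$.

## 3 Two-layer networks of finite width

### 3.1 The staircase of recovery

Define
$$\gamma_R=\frac{2^R-1}{2^{R+1}-1},\qquad\Lambda^*(m)=\max_{R\in\{1,2,\dots\}}\ \min\big\{(m/k)^{\gamma_R},\,k^{1/(2R)}\big\}.$$

**Theorem 1 (The staircase of recovery).** *There is an absolute constant $C$ such that, for every teacher as above and every $m\ge k$, each statement below holds with probability at least $1-1/d$.*

*(i) If $n\ge L^Ckd\,\Lambda^*(m)$, every minimizer of (1) computes $f^*$.*

*(ii) If the teacher is balanced and $n\le L^{-C}kd\,\Lambda^*(m)$, no minimizer of (1) computes $f^*$.*

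The magnitudes $|a_j|$ play no role. Since $\gamma_R<1/2$, the threshold is always $\tilde O(d\sqrt{km})$, well below the student's parameter count when $m\gg k$.

**Example 1.** Let $k=d$. With $n=d^{2.2}$ samples, recovery holds up to width about $d^{22/15}$ and fails beyond it. With $n=d^{2.3}$, the transition is at width about $d^{1.9}$. As $n$ crosses $d^{9/4}$, the largest safe width jumps from about $d^{19/12}$ to about $d^{7/4}$.

### 3.2 Cheaper interpolators

For $v\perp e_j$, splitting the $j$-th neuron adds a multiple of
$$T_{j,v}(x)=(x_j+v\cdot x)_++(x_j-v\cdot x)_+-2(x_j)_+=\big(|v\cdot x|-|x_j|\big)_+.\tag{3}$$
For small $\beta>0$, adding $s_j\beta T_{j,v}$ uses two new neurons and raises the cost by at most $\beta\|v\|^2$.

The construction runs as follows, ignoring logarithms. Shrinking the teacher saves cost $k$ and leaves residuals of size $\sqrt k$, per unit of shrinkage. Every sample is within $1/k$ of a teacher hyperplane of each sign. A split with $\|v\|=p/k$ can therefore repair $dp^2$ samples. Together, these splits disturb a fraction $p$ of the samples, which the next round repairs.

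At $p=1/\Lambda$, each split disturbs so few samples that $v$ can be chosen orthogonal to them, and the process ends. Each round multiplies the total residual by $\Lambda$, so $R$ rounds are affordable when $\Lambda^R<\sqrt k$. Equalizing the number of neurons across rounds gives $\gamma_R$.

**Proposition 2 (informal).** *If $\Lambda^R\ll\sqrt k$ and $m\gg k\Lambda^{1/\gamma_R}$, some width-$m$ interpolator is cheaper than a balanced teacher.*

Proposition A.2 is the formal statement.

### 3.3 Certificates under a cardinality constraint

Below the top step, Proposition 2 shows that no dual vector certifies the teacher. We therefore let the certificate depend on the competitor.

We split the competitor's error into a *bulk* and a *hidden* part. The hidden part lives mostly in thin slabs around the teacher hyperplanes, where its sign is known. Outside the slabs, the cardinality constraint forces its effect to be small on all but a few samples. This argument runs the rounds of Section 3.2 in reverse. We then show that the bulk can be certified even after those samples are discarded.

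**Proposition 3 (informal).** *If $\Lambda\gg\Lambda^*(m)$, every width-$m$ interpolator of cost at most $\|a\|_1$ is obtained from the teacher by dividing its neurons into parallel copies.*

Proposition B.1 is the formal statement.

## 4 Generalizations

**Rotation-invariant inputs.** Multiplying a sample by a positive number does not change its constraint in (1). Theorem 1 therefore holds for every rotation-invariant input law without an atom at the origin, including the uniform law on the sphere.

**Free skip connections.** Theorem 1 also holds if the student has an unregularized linear term. Proposition 1 and the constructions of Appendix A are unaffected. Appendix B proves $f=f^*$ while treating the linear part $h_0$ of the error as arbitrary.

## 5 Conclusion

The sample complexity of exact recovery under weight decay depends on the width, and we have determined this dependence up to powers of $\log d$. The result concerns global minimizers, noiseless labels and orthonormal teachers without biases. The lower bound also uses balanced signs. Correlated or overcomplete teachers at finite width, and the behavior of gradient methods along the staircase, are not addressed here.

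# Appendix

"With high probability" means with probability at least $1-d^{-2}$. We use two standard facts.

**Gaussian singular values.** A $q\times p$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+u$. If $q\le p$, its least singular value is at least $\sqrt p-\sqrt q-u$. Each bound fails with probability at most $e^{-u^2/2}$.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets has at most $M$ traces on any $2n$ points. With probability at least $1-2\delta$, every member $A$ satisfies $P(A)\le2P_n(A)+4\log(4M/\delta)/n$, and the same inequality with $P$ and $P_n$ exchanged.

## A Proofs in Section 3.2

Let $k'=\lfloor k/4\rfloor$. Fix a set $J_0$ of $k'$ positive and $k'$ negative teacher neurons, and put $g_0=\sum_{j\in J_0}s_j(x_j)_+$. Call the coordinates outside $J_0$ *spare*. There are at least $d/2$ of them.

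**Lemma A.1.** *If $n\le k'\lfloor d/2\rfloor$, then with high probability some width-$k$ interpolator has cost below $\|a\|_1$.*

*Proof.* Divide the samples into at most $d/2$ groups of size at most $k'$. The activation vectors $A^i=(1\{x^i_j>0\})_{j\in J_0}$ are uniform on $\{0,1\}^{2k'}$. A subspace of dimension $q$ contains at most $2^q$ such vectors. So they are linearly independent within every group, except with probability $d2^{-k'}$.

The vectors $A^i\otimes x^i_{\rm spare}$ are then linearly independent almost surely. Indeed, they are independent when the spare parts are replaced by one standard basis vector per group, so some minor is a nonzero polynomial.

Hence there are vectors $v_j$, supported on spare coordinates, with $\sum_{j\in J_0}a_j1\{x_j>0\}\,v_j\cdot x=g_0(x)$ on the sample. For $j\in J_0$, replace $e_j$ by $(1-\vartheta/|a_j|)e_j+\vartheta v_j$. For small $\vartheta>0$ the activation patterns are unchanged, so the network interpolates. Its cost is $\|a\|_1-2k'\vartheta+O(\vartheta^2)$. ∎

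**Proposition A.2 (Proposition 2 of the paper).** *Suppose that $1\le\Lambda\le\varepsilon\Gamma$, $\Gamma^R\le\sqrt k$ and $m\ge k\Gamma^{1/\gamma_R}$. With high probability some width-$m$ interpolator has cost below $\|a\|_1$.*

*Proof.* The hypotheses give $R\le2L$ and $n\le d^3$. Set
$$\mu=\Gamma^{1+1/(2^R-1)},\qquad p_r=\mu^{-1+2^{-r}},\qquad z=L^2/k,\qquad t_r=L^4p_r/k.$$
Then $m\ge k\Gamma\mu$, $p_0=1$, $p_R=1/\Gamma$ and $p_{r-1}=\mu p_r^2$. For $1\le r\le R$ we have $1/d\le p_r^2\le\varepsilon$ and $t_r\le z$.

Let $U_0=\mathbb R^d$, and let $U_r=\{x:\min_{j\in J_0}|x_j|\le t_r\}$ for $r\ge1$. Chernoff bounds and Gaussian concentration give the following events, which depend only on the coordinates in $J_0$.

1. Every sample has $|g_0|\le L\sqrt k$.
2. Every sample has $\tilde O(1)$ indices $j\in J_0$ with $|x_j|\le z$, including at least one of each sign.
3. For each $j\in J_0$ and $0\le r\le R$, at most $\tilde O(\Lambda dp_r)$ samples lie in $U_r\cap\{|x_j|\le z\}$.

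For the third event, the set has probability $\tilde O(p_r/k)$, and $np_r/k=\Lambda dp_r\ge1$.

Choose $R$ disjoint blocks of $d'=\lfloor d/(2R)\rfloor$ spare coordinates. We represent $g_0$ on the sample by terms $s_j\beta T_{j,v}$, using block $r$ in round $r$. Before round $r$, the residual $e\in\mathbb R^n$ is supported on samples in $U_{r-1}$. Let $H_{r-1}$ be its sup norm, and stop if it is zero. Initially $e_i=g_0(x^i)$.

*One round.* Assign each sample with $e_i\ne0$ to some $j\in J_0$ with $s_j=\operatorname{sign}e_i$ and $|x^i_j|\le z$. Divide the samples assigned to $j$ into as few batches of size at most $\lceil dp_r^2\rceil$ as possible. By event 3 there are $\tilde O(\Lambda\mu)$ batches for each $j$.

Put $\beta=H_{r-1}/z$. For each batch, let $v$ be the least-norm vector supported on block $r$ such that
$$v\cdot x^i=|x^i_j|+|e_i|/\beta\qquad\text{for all $i$ in the batch.}$$
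In round $R$, also require $v\cdot x^i=0$ for all other samples with $|x^i_j|\le t_R$.

There are $\tilde O(\varepsilon d)\le d'/4$ equations, and their right sides are at most $2z$. Block $r$ is independent of everything used to select them. The singular value bound therefore gives
$$\|v\|\le8z\sqrt{\lceil dp_r^2\rceil/d'}\le L^3p_r/k.$$
For a sample not appearing in the equations, $v\cdot x^i$ is conditionally $N(0,\|v\|^2)$, so $|v\cdot x^i|\le t_r$. These bounds fail with probability $e^{-\Omega(L^2)}$, which permits a union bound over all rounds, batches and samples.

By (3), $s_j\beta T_{j,v}$ equals $e_i$ on its batch. At other samples its absolute value is at most $\beta t_r1\{|x_j|\le t_r\}$, and in round $R$ it is zero. Subtract all these terms from $e$. After round $R$ the residual is zero. After an earlier round it is supported on $U_r$, and event 2 gives $H_r\lesssim\Lambda\mu\beta t_r$. Thus
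$$p_rH_r\lesssim\Lambda\,p_{r-1}H_{r-1}.$$

*Cost and width.* In round $r$,
$$\sum\beta\|v\|^2\lesssim k\Lambda\mu\cdot kH_{r-1}\cdot p_r^2/k^2=\Lambda\,p_{r-1}H_{r-1}.$$
The sum over all rounds is at most $(L^C\Lambda)^R\sqrt k\le(L^C\varepsilon)^Rk<2k'$.

The network $f^*+\vartheta\big(-g_0+\sum s_j\beta T_{j,v}\big)$ interpolates. For small $\vartheta>0$ its cost is at most $\|a\|_1-\vartheta(2k'-\sum\beta\|v\|^2)<\|a\|_1$. It has $k+\tilde O(k\Lambda\mu)\le k+\tilde O(\varepsilon m)\le m$ neurons. ∎

*Proof of Theorem 1(ii).* Take $\Gamma=\Lambda^*(m)$ and an $R$ attaining the maximum. If $\varepsilon\Gamma\ge1$, apply Proposition A.2 with $kd\lfloor\varepsilon\Gamma\rfloor$ samples. The resulting network also interpolates any subset of them. If $\varepsilon\Gamma<1$, Lemma A.1 applies once $C$ is large. In both cases Proposition 1 shows that no minimizer computes $f^*$. ∎

## B Proofs in Section 3.3

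Put $\eta=\varepsilon^2$. By Proposition 1, the next statement implies Theorem 1(i).

**Proposition B.1 (Proposition 3 of the paper).** *Let $n=\lceil2\eta^{-4}kd\,\Lambda^*(m)\rceil$. With high probability, every width-$m$ interpolator $f=\sum_lb_l(u_l\cdot x)_+$ of cost at most $\|a\|_1$ equals $f^*$. Moreover, each of its nonzero neurons has $u_l=e_j$ and $\operatorname{sign}b_l=s_j$ for some $j$.*

Note that $n\le d^3$, and that $\Gamma:=\eta^4\Lambda\ge2\Lambda^*(m)\ge2$. Let $t_0$ be a power of two in $[d/(\varepsilon n),\,2d/(\varepsilon n)]$. The set of *scales* is $\mathcal T=\{t_0,2t_0,\dots,1/2\}$. We have $|\mathcal T|\lesssim1$ and $kt_0\le2/(\varepsilon\Lambda)\le\varepsilon$.

### B.1 Properties of the sample

Write $S(j,t)=\{x:|x_j|\le t\}$. A *slab union* is a set $\bigcup_{j\in J}S(j,\tau_j)$ with $J\subseteq[k]$. Given widths $\tau_1,\dots,\tau_k$, put
$$S_j=S(j,\tau_j),\qquad S=\bigcup_jS_j,\qquad S_{-j}=\bigcup_{j'\ne j}S_{j'},\qquad S_j^\circ=S_j\setminus S_{-j}.$$
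For a function $g$, define
$$\Delta_g=|g|\,1_{S^c}+\sum_j(s_jg)_+\,1_{S_j^\circ}.$$
Clearly $|\Delta_g-\Delta_{g'}|\le|g-g'|$. Let $\mathcal G_s$ consist of the functions $q_0\cdot x+\sum_{i\le2s}\operatorname{sign}(p_i\cdot x)\,q_i\cdot x$.

**Lemma B.2.** *With high probability, both of the following hold.*

*(a) For all unit vectors $v$, $\ E_n\big[(v\cdot x)^21\{|v\cdot x|\ge L\}\big]\lesssim d/n$.*

*(b) Let $1\le s\le n$, $g\in\mathcal G_s$ and $\lambda\in\mathbb R$, and let the slab unions $U,U'$ and the widths be arbitrary. Each set $A$ of the form $U\cap U'$, $U\cap\{g>\lambda\}$, $U\cap\{|g|>\lambda\}$ or $\{\Delta_g>\lambda\}$ satisfies*
$$P_n(A)\le2P(A)+\tilde O(sd/n),\qquad P(A)\le2P_n(A)+\tilde O(sd/n).$$

*Proof.* (a) The singular value bound and a union bound give $\sum_{i\in I}(v\cdot x^i)^2\le C(d+|I|L)$ for all $I\subseteq[n]$ and all unit $v$. For $I=\{i:|v\cdot x^i|\ge L\}$ the left side is at least $|I|L^2$, so it is at most $2Cd$.

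(b) On $2n$ points, each slab has at most $2n+1$ traces, and each $p_i$ has $n^{O(d)}$ sign patterns. Once these are fixed, $g(x)\pm\lambda$ is linear in $O(sd)$ parameters. Since $k\le d$, there are $n^{O(sd)}$ traces in total. Apply the relative deviation bound for each $s$. ∎

The rest of the proof is deterministic on this event. For $t\in\mathcal T$ we have $d/n\le\varepsilon t$, so $P_n(S(j,t))\lesssim t$. Independence of the coordinates also gives
$$\sum_j\tau_j\lesssim\varepsilon\quad\Longrightarrow\quad P_n\big(S(j,t)\cap S_{-j}\big)\le\tilde O(\varepsilon t)\le t/2000.\tag{4}$$

### B.2 The bulk and the hidden part

Fix an interpolator $f$ as in Proposition B.1, and discard neurons with $b_l=0$. Neuron $l$ is *attached* to $j$, written $l\to j$, if $\operatorname{sign}b_l=s_j$ and $|u_l\cdot e_j|\ge\sqrt3/2$. Otherwise it is *free*. We have
$$2(f-f^*)=h_0\cdot x+\sum_lb_l|u_l\cdot x|-\sum_ja_j|x_j|,\qquad h_0=\sum_lb_lu_l-\sum_ja_je_j.$$
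Inside the absolute values we may flip signs. So for $l\to j$, write $u_l=\rho_le_j+t_lv_l$, where $\rho_l\ge\sqrt3/2$, $t_l\ge0$, and $v_l\perp e_j$ is a unit vector. Define
$$K_l=|u_l\cdot x|-\operatorname{sign}(x_j)\,u_l\cdot x=2\big(-t_l\operatorname{sign}(x_j)\,v_l\cdot x-\rho_l|x_j|\big)_+.$$
Then
$$0\le K_l\le2t_l|v_l\cdot x|\;1\{|x_j|\le2t_l|v_l\cdot x|\}.\tag{5}$$
In particular, $EK_l=O(t_l^2)$ and $EK_l^2=O(t_l^3)$.

Let $h_j=\sum_{l\to j}b_lu_l-a_je_j$ and $A_j=-s_j\,h_j\cdot e_j$. The cost assumption is equivalent to
$$D:=\sum_{\rm attached}|b_l|(1-\rho_l)+\sum_{\rm free}|b_l|\ \le\ \sum_jA_j.\tag{6}$$
Note that $1-\rho_l\ge t_l^2/2$.

The *scale* of an attached neuron is the least $t\in\mathcal T$ with $t_l\le t$. If this scale exceeds $t_0$, then
$$K_l\ge t/2\ \text{ on }\ W_l=\{|x_j|\le t/4,\ -\operatorname{sign}(x_j)\,v_l\cdot x>1\},\qquad P(W_l)\ge0.03\,t,\qquad P_n(W_l)\ge t/100.\tag{7}$$
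The last bound uses Lemma B.2(b).

For $t>t_0$, let $B_{j,t}$ be the sum of $|b_l|$ over the neurons of scale $t$ attached to $j$. Let $k_t=\lceil\varepsilon/t\rceil$. Let $\beta_t$ be the $k_t$-th largest of the numbers $B_{j,t}$, with $\beta_t=0$ if $k_t>k$. Put
$$B'_{j,t}=\min(B_{j,t},\beta_t),\qquad J_t=\{j:B_{j,t}>\beta_t\},\qquad b_l'=b_lB'_{j,t}/B_{j,t}.$$
At scale $t_0$, put $b_l'=0$ and $J_{t_0}=[k]$. Then $t|J_t|\le\varepsilon$ at every scale, and $b'_l\ne0$ only at scales $t\ge\varepsilon/k$.

Let $c_l=|b_l|-|b_l'|$, and call $l$ *hidden* if $c_l>0$. A hidden neuron of scale $t$ attached to $j$ has $j\in J_t$. We obtain
$$2(f-f^*)=g+\sum_js_jq_j,\qquad q_j=\sum_{l\to j}c_lK_l\ge0,\tag{8}$$
where the *bulk* is
$$g=h_0\cdot x+\sum_{j=1}^k\operatorname{sign}(x_j)\,h_j\cdot x+\sum_{\rm free}b_l|u_l\cdot x|+\sum_{\rm attached}b_l'K_l.$$
We measure its size by
$$N=\sum_{j=0}^k\|h_j\|+\sum_{t>t_0}t^{3/2}\sum_jB'_{j,t}.$$
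By (6), $D\le N$. Our goal is $N=0$, so assume $N>0$.

The bulk is a combination of *atoms* whose coefficients have absolute sum at most $2N$. The atoms are $u\cdot x$, $\operatorname{sign}(x_j)\,u\cdot x$ and $|u\cdot x|$ for unit $u$, together with $t^{-3/2}K_l$ for neurons of scale $t\ge\varepsilon/k$. Each atom lies in $\mathcal G_1$, has $L_2$ norm $O(1)$, and depends on a projection of $x$ of rank at most two.

**Lemma B.3.** *For each $s\ge0$ there is a combination $g_s$ of at most $s$ atoms with $E(g-g_s)^2\lesssim N^2/(s+1)$. It can be chosen to satisfy, in addition, either one of the following:*

*(a) $E_n(g-g_s)^2\lesssim N^2/(s+1)$;*

*(b) $E_n[(g-g_s)^21_U]\lesssim(tk/\varepsilon)\,N^2/(s+1)$, for a given $U=\bigcup_{j\in J}S(j,t)$ with $t\in\mathcal T$.*

*Proof.* We claim that every atom $\varphi$ has $E_n\varphi^2\lesssim1$ and $E_n[\varphi^21_U]\lesssim tk/\varepsilon$.

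For the first three kinds of atom, Lemma B.2(a) gives $E_n[\varphi^21_A]\lesssim d/n+P_n(A)$ for any set $A$. For a remainder atom of scale $t'$ attached to $j$, the same lemma and (5) give
$$E_n[\varphi^21_A]\lesssim\big(d/n+P_n(A\cap S(j,2Lt'))\big)/t'.$$
The claim follows from Lemma B.2(b), since $P(U\cap S(j,2Lt'))\lesssim t+ktt'$ and $t'\ge\varepsilon/k$.

Now apply Maurey's argument. Sample $s$ atoms independently, with probabilities proportional to their absolute coefficients, and form the unbiased average. In any Hilbert seminorm, its expected squared error is at most $4N^2\max_\varphi\|\varphi\|^2/s$. Use the squared seminorm $E\varphi^2+E_n\varphi^2$ for (a), and $E\varphi^2+\frac{\varepsilon}{tk}E_n[\varphi^21_U]$ for (b). For $s=0$, take $g_s=0$. ∎

### B.3 The bulk on thin slabs

Let $\sigma$ be the least number with $P(|g|>\sigma)\le1/L$. Let $\lambda_{j,t}\ge0$ be the least number with
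$$P_n\big(S(j,t)\cap\{|g|>\lambda_{j,t}\}\big)\le t/1000.$$

**Lemma B.4.** *For every $t\in\mathcal T$, $\ \sum_{j\in J_t}\lambda_{j,t}\lesssim k\sigma+N\sqrt{k/\varepsilon}$.*

*Proof.* It suffices to show that the $r$-th largest term is at most $\sigma+2\lambda$, where $\lambda=L^CN\sqrt{k/\varepsilon}\,/r$ and $C$ is a large absolute constant.

Suppose instead that $r$ indices in $J_t$ exceed this value. Let $U$ be the union of their slabs $S(j,t)$. Since $rt\le\varepsilon$, (4) gives
$$P_n\big(U\cap\{|g|>\sigma+2\lambda\}\big)\ge rt/2000.\tag{9}$$

Take $g_s$ from Lemma B.3(b) with $s=\lfloor r/L\rfloor$. By Chebyshev's inequality,
$$P(|g-g_s|>\lambda)\le1/L,\qquad P_n(U\cap\{|g-g_s|>\lambda\})\le rt/L.$$
So $A=\{|g_s|>\sigma+\lambda\}$ has $P(A)\le2/L$. This set depends only on the projection $\Pi_Vx$ onto a subspace $V$ of dimension at most $2s$.

At most $4s$ indices have $\|\Pi_Ve_j\|^2>1/2$, and each of their slabs has probability at most $t$. For every other index, the conditional density of $x_j$ given $\Pi_Vx$ is at most $1$, so $P(A\cap S(j,t))\le2tP(A)$. Thus $P(A\cap U)\le8rt/L$.

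Lemma B.2(b) now bounds the left side of (9) by $17rt/L+\tilde O(\varepsilon rt)$, a contradiction. ∎

### B.4 The cardinality constraint

This is the only part of the proof that uses the width.

**Lemma B.5.** *There are widths with $\sum_j\tau_j\lesssim\varepsilon$ such that $P\big(\Delta_g>6\eta N/\sqrt k\big)\lesssim\eta$.*

*Proof.* Let $R\ge1$ be the least integer with $\Gamma^R\ge\sqrt k$. Then $R\lesssim1$.

*Step 1: exceptional samples.* Put $Z_0=\emptyset$. If $R=1$, nothing more is needed in this step.

Suppose $R\ge2$. Then $\Lambda^*(m)\le\Gamma<k^{1/(2(R-1))}$, which forces $(m/k)^{\gamma_{R-1}}\le\Gamma$. With $M=2^{R-1}-1$ and $\mu=\Gamma^{1+1/M}$, this says $m\le k\Gamma\mu$. For $1\le i\le R$, set
$$\pi_i=\Gamma^{-1+(2^{i-1}-1)/M},\qquad p_i=\eta\pi_i.$$
These numbers increase with $i$, and $\pi_1=1/\Gamma$, $\pi_{i+1}=\mu\pi_i^2$, $\pi_R=1$. For $1\le i<R$, let
$$Z_i=\{x:\ |v_l\cdot x|\ge\varepsilon/(2p_i)\text{ for some attached }l\}.$$
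The threshold is at least $L$, and there are at most $m$ neurons. Lemma B.2(a) therefore gives
$$P_n(Z_i)\lesssim\frac{md}{n}\cdot\frac{p_i^2}{\varepsilon^2}\le\eta^5\pi_{i+1}.$$
Hence $P_n(Z_i)\le p_{i+1}/4000$. In particular, $P_n(Z_{R-1})\le\eta$.

*Step 2: the widths.* Let $\tau_j^0=\max\{t:j\in J_t\}$, so that $\sum_j\tau^0_j\lesssim\varepsilon$. For $1\le i<R$, let $\tau_j^i$ be the largest $t$ such that
$$j\in J_t\quad\text{and}\quad P_n(Z_{i-1}\cap S(j,t))\ge t/1000.$$
If there is no such $t$, let $\tau^i_j=t_0$. Removing the overlaps between slabs with (4), we get
$$\sum_j\tau_j^i\le kt_0+2000\,P_n(Z_{i-1})\le p_i.$$
Define
$$\tau_j=2L\tau_j^0+\frac\varepsilon k+\sum_{i=1}^{R-1}\frac{\varepsilon\,\tau_j^i}{p_i}.$$
Then $\sum_j\tau_j\lesssim\varepsilon$.

*Step 3: leakage outside the slabs.* Let $l\to j$ be hidden. If $x\notin S_j$ and $K_l(x)>0$, then (5) gives $|v_l\cdot x|\ge\tau_j/(2t_l)\ge L$, and hence $K_l(x)\le4t_l^2(v_l\cdot x)^2/\tau_j$. By Lemma B.2(a),
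$$E_n[K_l1_{S_j^c}]\lesssim\frac{t_l^2\,d}{\tau_j\,n}.\tag{10}$$

Let $Q_0=\sum_j\sum_{l\to j}c_lK_l1_{S_j^c}$. For $1\le i<R$, let $Q_i$ be the same sum restricted to neurons whose scale exceeds $\tau^i_j$. An omitted neuron contributes only where $|v_l\cdot x|\ge\tau_j/(2\tau_j^i)\ge\varepsilon/(2p_i)$. So $Q_0=Q_i$ outside $Z_i$.

The left side of (8) vanishes on the sample. At every sample outside $Z_i$ we therefore have
$$\Delta_g\le Q_i,\qquad\text{and}\qquad q_j\le|g|+Q_i\ \text{ if }x\in S_j^\circ.\tag{11}$$

*Step 4: the leakage contracts.* Put $\ell_i=E_nQ_i$. By (6) and (10), $\ell_0\lesssim N/(\varepsilon\Lambda)$.

Consider a pair $(j,t)$ contributing to $Q_{i+1}$, and let $C_{j,t}$ be the sum of its coefficients $c_l$. Then $t>t_0$, $j\in J_t$ and $P_n(Z_i\cap S(j,t))<t/1000$. Let
$$Y=S(j,t)\setminus\big(Z_i\cup S_{-j}\cup\{|g|>\lambda_{j,t}\}\big)\subseteq S_j^\circ.$$
By (4) and (7), each neuron of this pair has $P_n(W_l\cap Y)\ge t/200$. Using (7) and (11),
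$$C_{j,t}\,t^2/400\le E_n[q_j1_Y]\lesssim t\lambda_{j,t}+E_n[Q_i1_{S_j^\circ}].$$

Insert this in (10) and sum over pairs. The sets $S_j^\circ$ are disjoint, and $\tau_j\ge\max(t,\varepsilon/k)$. Lemma B.4 then gives
$$\ell_{i+1}\lesssim\frac dn\Big(\sum_t\sum_{j\in J_t}\lambda_{j,t}+\frac k\varepsilon\ell_i\Big)\lesssim\frac{\sigma+N/\sqrt k+\ell_i}{\varepsilon\Lambda}.$$
The factor $\tilde O(1/(\varepsilon\Lambda))$ is at most $\eta^2/\Gamma$. Since $\Gamma^R\ge\sqrt k$, iteration yields
$$\ell_{R-1}\le3\eta^2\big(\sigma+N/\sqrt k\big).$$

*Step 5: passing to the population.* Let $\delta_0=\eta(\sigma+N/\sqrt k)$. By (11) and Markov's inequality, $P_n(\Delta_g>\delta_0)\le4\eta$.

Take $g_s$ from Lemma B.3(a) with $s=\lceil k/\eta^3\rceil$. The event $|g-g_s|>\delta_0$ has probability $\tilde O(\eta)$ under both $P$ and $P_n$. Also $sd/n\lesssim\eta$. Applying Lemma B.2(b) to $\{\Delta_{g_s}>2\delta_0\}$ gives $P(\Delta_g>3\delta_0)\lesssim\eta$.

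Since $P(S)\lesssim\varepsilon$, we get $P(|g|>3\delta_0)\le1/L$, that is, $\sigma\le3\delta_0$. This implies $\sigma\le N/\sqrt k$, and so $3\delta_0\le6\eta N/\sqrt k$. ∎

### B.5 Certificates that tolerate an exceptional set

Call a quantity *negligible* if it is $O(d^{-A})$ for every fixed $A$. Suppose that $\operatorname{dist}(e_j,V)\ge1/2$, that $Y$ is a function of $\Pi_Vx$, and that $p$ is a product of at most two unit linear forms. Integrating over $V^\perp$ gives
$$\big|E[e^{i\omega x_j}p(x)Y]\big|\le C(1+\omega^2)e^{-\omega^2/8}\|Y\|_2.\tag{12}$$
The factor multiplying $\|Y\|_2$ is negligible for $\omega\ge L$, and so is its integral over that range.

Define
$$\theta_t(z)=t^{-1/2}e^{-z^2/(2t^2)}=\sqrt{2t/\pi}\int_0^\infty e^{-\omega^2t^2/2}\cos(\omega z)\,d\omega.$$
Let $\bar\theta_t$ be the part of this integral over $[0,L]$, so that $|\bar\theta_t|\le L$. We use three types of test family $(\psi_j)_{j\le k}$:

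1. $\psi_j=\pm\cos(Lx_j)$, with arbitrary signs;
2. $\psi_j=\sin(Lx_j)\,\xi_j\cdot x$, with arbitrary unit vectors $\xi_j\perp e_j$;
3. $\psi_j=s_j(\theta_t-\bar\theta_t)(x_j)$, for a scale $t>t_0$ with $k_t\le k$.

**Lemma B.6.** *Fix a test family and a nonempty $J\subseteq[k]$. For type 3, assume $|J|\ge k_t/2$. Then some $J'\subseteq J$ with $|J'|\ge|J|/2$ satisfies $\sum_{j\in J'}\langle\psi_j,g\rangle\lesssim\varepsilon^{1/8}N$.*

*Proof.* Let $r=|J|$. Take $g_s$ from Lemma B.3 with $s=\lfloor r/8\rfloor$. It is a function of $\Pi_Vx$ with $\dim V\le r/4$. Hence
$$J'=\{j\in J:\|\Pi_Ve_j\|^2\le1/2\}$$
has at least $r/2$ elements. With the widths of Lemma B.5, put
$$\psi=\sum_{j\in J'}\psi_j,\qquad\delta=6\eta N/\sqrt k,\qquad F=\{\Delta_g>\delta\},\qquad G=\{|g_s|\le\varepsilon^{-1/8}N/\sqrt r\}.$$
We have $P(|g|>\delta)\le P(S)+P(F)\lesssim\varepsilon$ and $\|g-g_s\|_2\lesssim N/\sqrt r$. Consequently
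$$P(G^c)\lesssim\varepsilon^{1/4},\qquad\|g1_G\|_2\lesssim\varepsilon^{-1/8}N/\sqrt r.\tag{13}$$

*The contribution of $G^c$.* For an atom $\varphi$, the function $\varphi1_{G^c}$ depends on $\Pi_{V'}x$, where $V'\supseteq V$ has at most two more dimensions. All but eight indices $j\in J'$ have $\|\Pi_{V'}e_j\|^2\le3/4$. For these indices, $\langle\psi_j,\varphi1_{G^c}\rangle$ is negligible by (12).

For the remaining indices we use $E[\psi_j^21_{G^c}]\lesssim\varepsilon^{1/4}$. This is immediate for type 1. For type 2, truncate $|\xi_j\cdot x|$ at $L$. For type 3, use that the conditional density of $x_j$ given $\Pi_Vx$ is at most $1$.

Applying Cauchy–Schwarz and summing over atoms gives $|\langle\psi,g1_{G^c}\rangle|\lesssim\varepsilon^{1/8}N$.

*The contribution of $G$.* For types 1 and 2, let $\tilde\psi=\psi1_{S^c}$. For type 3, let
$$\tilde\psi=\psi1_{S^c}+\sum_{j\in J'}s_j\theta_t(x_j)1_{S_j^\circ}.$$
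In all cases $\tilde\psi g\le|\tilde\psi|\Delta_g$ pointwise. We claim that
$$\|\tilde\psi\|_4\lesssim\varepsilon^{-1/4}\sqrt r,\qquad\|\psi-\tilde\psi\|_2\lesssim\varepsilon^{1/4}\sqrt r.\tag{14}$$

For types 1 and 2, expand $E\psi^4$. A term in which some index $j$ occurs exactly once is negligible, as we see by integrating over $x_j$ first. The other $O(r^2)$ terms are $O(1)$ each. Thus $\|\psi\|_4\lesssim\sqrt r$, and (14) follows from $P(S)\lesssim\varepsilon$.

For type 3, the $\psi_j$ are independent and have negligible means. They satisfy $E\psi_j^2\lesssim1$ and $E\psi_j^4\lesssim1/t$. Since the sets $S_j^\circ$ are disjoint and $rt\ge\varepsilon/2$,
$$E\tilde\psi^4\lesssim r^2+r/t\lesssim r^2/\varepsilon.$$
On $S_j^\circ$, the difference $\psi-\tilde\psi$ is within $L$ of $\sum_{j'\in J'\setminus\{j\}}\psi_{j'}$, which is independent of $S_j$. These sets therefore contribute $\tilde O(r\varepsilon)$ to $\|\psi-\tilde\psi\|_2^2$. On $S_j\cap S_{j'}$, separate the terms with indices $j,j'$ from the rest of $\psi$. By independence, all such intersections contribute
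$$\tilde O\Big(r\varepsilon^2+\sum_{j\in J'}E\psi_j^2\sum_{j'\ne j}P(S_{j'})\Big)=\tilde O(r\varepsilon).$$
This proves (14).

Finally, Hölder's inequality, (13), (14) and $P(F)\lesssim\varepsilon^2$ give
$$\langle\psi,g1_G\rangle\le\Big(\|\psi-\tilde\psi\|_2+\|\tilde\psi\|_4P(F)^{1/4}\Big)\|g1_G\|_2+\delta\|\tilde\psi\|_4\lesssim\varepsilon^{1/8}N.\qquad∎$$

Start with $J=[k]$ and repeatedly remove $J'$. This takes $\tilde O(1)$ steps and gives
$$\sum_{j\in J^*}\langle\psi_j,g\rangle\lesssim\varepsilon^{1/8}N.\tag{15}$$
Here $J^*=[k]$ for types 1 and 2. For type 3, $J^*$ omits fewer than $k_t/2$ indices.

### B.6 Proof of Proposition B.1

We first record a Gaussian calculation. Let $Z\sim N(0,1)$, $c_0=\sqrt{2/\pi}$ and $I(\omega)=\int_0^\infty e^{-z^2/2}\sin(\omega z)\,dz$. Integration by parts gives $I'=1-\omega I$ and $I=\omega^{-1}+\omega^{-3}+O(\omega^{-5})$. Hence, as $\omega\to\infty$,
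$$E\sin(\omega|Z|)=c_0I(\omega)\sim c_0/\omega,\qquad\Phi(\omega):=E[|Z|\cos\omega Z]=c_0I'(\omega)\sim-c_0/\omega^2.$$
Moreover, $\omega\Phi'+(\omega^2-1)\Phi=-c_0$. For a unit vector $u$ with $|u\cdot e_j|=\rho$,
$$\langle\cos(Lx_j),|u\cdot x|\rangle=\Psi(\rho):=e^{-L^2(1-\rho^2)/2}\,\Phi(L\rho).$$
The differential equation gives $(\Psi(\rho)/\rho)'=-c_0\rho^{-2}e^{-L^2(1-\rho^2)/2}<0$. Therefore, for $l\to j$,
$$\langle\cos(Lx_j),K_l\rangle=\Psi(\rho_l)-\rho_l\Psi(1)\ge0.\tag{16}$$

All test functions are even, so they are orthogonal to $h_0\cdot x$. By (12), $\psi_j$ has negligible pairing with the atoms belonging to any other teacher index. The same holds for free neurons with $|u_l\cdot e_j|<\sqrt3/2$, so each free neuron matters for at most one $j$. Below, we absorb the negligible terms into $\varepsilon^{1/8}N$.

*Type 1.* Put $\kappa=-\Phi(L)\sim c_0/L^2$. Up to negligible terms,
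$$s_j\langle\cos(Lx_j),g\rangle=\kappa A_j+E_j,\qquad E_j\ge0,\qquad\sum_jE_j=O(D).$$
For attached neurons, the sign of $E_j$ follows from (16). A free neuron with $|u_l\cdot e_j|\ge\sqrt3/2$ has sign $-s_j$, and $\Psi<0$ in that range, so its contribution is also nonnegative.

By (6) and (15), $D\le\sum_jA_j\lesssim\varepsilon^{1/8}N$. Using (15) again, with the signs $s_j\operatorname{sign}A_j$, gives $\sum_j|A_j|\lesssim\varepsilon^{1/8}N$.

*Type 2.* Let $h_j^\perp$ be the component of $h_j$ orthogonal to $e_j$, and take $\xi_j$ in its direction. The term $\operatorname{sign}(x_j)\,h_j\cdot x$ contributes $c_0I(L)\|h_j^\perp\|$. By (5), attached and free neurons contribute $O(D)$ in total. Combining (15) with the bounds from type 1,
$$\sum_{j=1}^k\|h_j\|\lesssim\varepsilon^{1/8}N.$$

*Type 3.* For $l\to j$, the pairing $\langle\theta_t(x_j),K_l\rangle$ is nonnegative. By (7), it is at least a constant times $t^{3/2}$ when $l$ has scale $t$. The remaining terms come from $\bar\theta_t$, from the vectors $h_j$ and from free neurons. They total $\tilde O(D+\sum_{j\ge1}\|h_j\|)$. So (15) gives
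$$t^{3/2}\sum_{j\in J^*}B'_{j,t}\lesssim\varepsilon^{1/8}N.$$
At least $k_t$ of the numbers $B'_{j,t}$ equal their maximum $\beta_t$, and $J^*$ omits fewer than $k_t/2$ indices. The sum over all $j$ is therefore at most twice the sum over $J^*$. Summing over scales, we obtain
$$N':=N-\|h_0\|\lesssim\varepsilon^{1/8}N.$$

*The linear part.* We have $\|g-h_0\cdot x\|_2=O(N')$ and $P(|g|>6\eta N/\sqrt k)\lesssim\varepsilon$. Hence $|h_0\cdot x|=O(N'+\eta N)$ with probability at least $1/2$. Since $h_0\cdot x$ is Gaussian, $\|h_0\|=O(N'+\eta N)$.

Altogether $N\le L^C\varepsilon^{1/8}N$, with $C$ independent of $c$. Taking $c>8C$ contradicts $N>0$.

Thus $N=0$, and $D=0$ by (6). There are no free neurons, every attached neuron has $t_l=0$, and all $h_j$ vanish. By (8), $f=f^*$. Finally, the $j$-th coordinate of $h_0$ is $-2s_j$ times the total mass on the direction $-e_j$, so that mass is zero. ∎
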